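# How closely must one listen when eavesdropping Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who eavesdrops on a FedAvg client can solve for the client's least squares model after about $d$ exchanges, where $d$ is the number of features. This assumes that the messages are read with infinite precision. We ask how many rounds, and how many bits of each coordinate, are needed to reconstruct the local model to a fixed accuracy. For Gaussian data and any number of local steps, we answer for every rule that samples clients i.i.d. across rounds. Exactly three regimes occur. Under uniform sampling, $O(1)$ rounds and $O(1)$ bits suffice, even with secure aggregation. Under sampling in fixed groups, the costs are $\Theta(d)$ rounds and $\Theta(\log d)$ bits. Under full participation, they are $\Theta(d)$ rounds and $\Theta(d)$ bits, and listening forever does not compensate for missing bits.

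## 1 Introduction

Xu and Neglia [1] introduced the *local model reconstruction attack*, in which a passive adversary estimates the model that a client would have trained alone. For least squares trained by full-batch FedAvg [4], they observe that the client's reply is an affine function of the global model, and they recover this function from $d+1$ exchanges. They also give an $\Omega(d)$ lower bound for exact recovery. Later work [2, 3] develops the attack and its uses. The error bound in [3, Theorem 1] needs more than $d$ exchanges, and it assumes a lower bound on the least eigenvalue of a matrix built from the messages.

A passive adversary has no control over that eigenvalue. The points at which the client's function is evaluated are produced by training, and hence by the server's rule for sampling clients. We determine what this rule does to the attack.

First, we give an attack whose number of rounds is independent of $d$ (Sec. 3.1). It reads only global models, and it applies whenever the target can be isolated by a linear combination of the server's weight vectors. Second, we prove that for all other rules even approximate reconstruction takes $\Omega(d)$ rounds, and we bound the precision it needs from below (Sec. 3.2). Third, we match these bounds by proving the conditioning estimates that earlier analyses assume (Sec. 3.3).

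Partial participation is known to weaken secure aggregation [5, 6]. Those analyses treat a client's update as constant, or constant plus noise, and recover that update. Here the update depends on the global model, and we recover its fixed point. It is also known that Krylov matrices are exponentially ill-conditioned [7] and that some linear systems are exponentially hard to learn [8]. These facts do not decide whether the local model is hidden: our first attack finds it from far too few messages to learn the system.

We borrow several techniques. Products of importance weights [9] and signed weights [10] come from off-policy evaluation. Rotating an unexplored subspace is standard in oracle lower bounds; see, e.g., [11]. Our commutator estimate follows von Neumann's volume method [12] and Hastings' use of Cheeger's inequality [13]. Estimates of this kind are studied in [14].

## 2 Motivation

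There are $N\ge2$ clients, and client 1 is the target. Client $c$ has a design matrix $X_c\in\mathbb R^{m\times d}$ of rank $d$ and a least squares solution $\theta_c^*$. As computed in [1], $E$ full-batch steps with learning rate $\eta$ map $\theta$ to

$$F_c(\theta)=A_c\theta+v_c,\qquad A_c=\Big(I-\tfrac{2\eta}{m}X_c^TX_c\Big)^E,\quad W_c=I-A_c,\quad v_c=W_c\theta_c^*.$$

For a probability vector $p\in\mathbb R^N$, let $F_p=\sum_cp_cF_c$, and define $A_p,W_p,v_p$ likewise. Let $\bar\theta_p=W_p^{-1}v_p$ be the fixed point of $F_p$. For a word $w$ of such vectors, $F_w$ applies the corresponding maps in order, and $A_w$ is its linear part.

**Sampling rule.** The server draws weight vectors $p(0),p(1),\dots$ i.i.d., independently of the data, from a law with finite support $\mathcal P$. Training is

$$\theta(0)=0,\qquad\theta_c(t)=F_c(\theta(t)),\qquad\theta(t+1)=\sum_cp_c(t)\theta_c(t).$$

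Client $c$ participates when $p_c(t)>0$. We assume $\pi=\Pr[p_1(t)>0]>0$.

**Adversary.** The adversary knows the algorithm, the sampling law and the drawn weights. In each round $t<T$ in which the target participates, it receives copies of $\theta(t)$ and $\theta_1(t)$. At *precision $b$*, each copy has an arbitrary error of Euclidean norm at most $\delta=2^{-b}$. For messages of bounded norm, this corresponds to $b+O(1)$ bits per coordinate. An attack *succeeds* if, whatever the errors, its output is within $\varepsilon$ of $\theta_1^*$ with probability at least $0.9$.

Let $T_\varepsilon$ be the least number of rounds that allows success with exact copies. Let $b_\varepsilon$ be the least integer $b\ge0$ that allows success with unlimited rounds.

**Gaussian model.** Fix $r>1$, let $m=\lceil rd\rceil$, and assume $2\eta(1+r^{-1/2})^2<1$. The entries of the $X_c$ are standard Gaussian, $\theta_c^*\sim\mathcal N(0,I/d)$, and all of these are independent. We let $d\to\infty$ with $N,E,\eta,r$ and the sampling law fixed. Constants $C$ may depend on these and may change from line to line. "W.h.p." means with probability tending to one.

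By convergence of the extreme Wishart eigenvalues [15], there are constants $0<\rho_0<\rho<1$ such that the event

$$\mathcal G=\{\,2\eta\|X_c^TX_c\|<m\ \text{ and }\ \rho_0I\preceq A_c\preceq\rho I\ \text{ for all }c\,\}$$

holds w.h.p. Put $\kappa=1/(1-\rho)$. W.h.p. we also have $\|\theta_c^*\|\le2$ for all $c$. On these events, all messages and fixed points have norm at most $R=2\kappa$.

## 3 The cost of local model reconstruction

Let $e_1=(1,0,\dots,0)\in\mathbb R^N$. Our main result is the following classification, whose proof is assembled at the end of this section.

**Observation 1.** *In the Gaussian model, for every sampling rule and every sufficiently small fixed $\varepsilon>0$:*

| Regime | Condition | $T_\varepsilon$ | $b_\varepsilon$ |
|---|---|---|---|
| I | $e_1\in\operatorname{span}\mathcal P$ | $O(1)$ | $O(1)$ |
| II | $e_1\notin\operatorname{span}\mathcal P$ and $\lvert\mathcal P\rvert\ge2$ | $\Theta(d)$ | $\Theta(\log d)$ |
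| III | $e_1\notin\operatorname{span}\mathcal P$ and $\lvert\mathcal P\rvert=1$ | $\Theta(d)$ | $\Theta(d)$ |

*The stated precisions are attained with $O(1)$, $d^{O(1)}$ and $d+1$ rounds, respectively.*

### 3.1 Reconstruction in a number of rounds independent of the dimension

This subsection allows arbitrary data. Suppose $e_1\in\operatorname{span}\mathcal P$. Choose $\alpha:\mathcal P\to\mathbb R$ with $\mathbb E[\alpha(p)p]=e_1$, and let $\Lambda=\max|\alpha|$. Summing the coordinates gives $\mathbb E\alpha(p)=1$. The first coordinate gives $1/\pi\le\Lambda$.

Weighting a round by $\alpha$ simulates, on average, a round in which the target trains alone. Algo. 1 chains such rounds and applies Chebyshev acceleration. With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$, set

$$Q(x)=\frac{\mathrm{Ch}_k(2x/\rho-1)}{\mathrm{Ch}_k(2/\rho-1)}=\sum_{j=0}^ka_jx^j,\qquad\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

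Then $Q(1)=1$ and $|Q|\le2\gamma^k$ on $[0,\rho]$.

---

**Algorithm 1** Reconstruction from the global models sent to the target

1. Split $T=n(k+1)$ rounds into $n$ blocks of length $k+1$.
2. For the block starting at round $s$, and for $0\le j\le k$, set
$$\Pi_{s,j}=\frac{\mathbf 1\{p_1(s+j)>0\}}{\pi}\prod_{i=0}^{j-1}\alpha(p(s+i)).$$
3. Compute $Y_s=\sum_ja_j\Pi_{s,j}\theta(s+j)$ from the received copies.
4. Return the average $\hat\theta$ of the $n$ vectors $Y_s$.

---

**Observation 2.** *Suppose $0\preceq A_1\preceq\rho I$, $\|\theta_1^*\|\le R$, and $\mathbb E\|\theta(t)\|^2\le R^2$ for all $t$. Then, in every dimension,*

$$\big(\mathbb E\|\hat\theta-\theta_1^*\|^2\big)^{1/2}\le4R\gamma^k+2\Lambda(6\Lambda)^k\Big(\frac R{\sqrt n}+\delta\Big).\tag{1}$$

*Proof.* Let $\mathcal F_t$ be the history before $p(t)$ is drawn. By the choice of $\alpha$,

$$\mathbb E\big[\alpha(p(t))\,(\theta(t+1)-\theta_1^*)\mid\mathcal F_t\big]=A_1(\theta(t)-\theta_1^*).\tag{2}$$

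Every factor of $\Pi_{s,j}$ has conditional mean one. Take $\delta=0$ first. Applying (2) repeatedly gives

$$\mathbb E[Y_s\mid\mathcal F_s]=\theta_1^*+Q(A_1)(\theta(s)-\theta_1^*).$$

The last term has $L^2$ norm at most $4R\gamma^k$.

The roots of $Q$ are positive, so its coefficients alternate in sign. Since $y^k/2\le\mathrm{Ch}_k(y)\le(2y)^k$ for $y\ge1$,

$$\sum_j|a_j|\Lambda^{j+1}=\Lambda|Q(-\Lambda)|\le2\Lambda\Big(\frac{2(2\Lambda+\rho)}{2-\rho}\Big)^k\le2\Lambda(6\Lambda)^k=:M.$$

As $|\Pi_{s,j}|\le\Lambda^{j+1}$, each $Y_s$ has $L^2$ norm at most $MR$. The vectors $Y_s-\mathbb E[Y_s\mid\mathcal F_s]$ are martingale differences, so their average has $L^2$ norm at most $MR/\sqrt n$. Errors in the copies change the output by at most $M\delta$. $\square$

Thus $(R/\varepsilon)^{O(\sqrt\kappa\log(2\Lambda))}$ rounds suffice for $\varepsilon\le R/2$. The attack never reads a client's reply, so secure aggregation does not affect it.

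Identity (2) needs only that the target's reply have conditional mean $F_1(\theta(t))$, and that what each client would reply be independent of $p(t)$ given the past. Hence (1) also holds if the target adds zero-mean noise or draws an independent mini-batch at each local step. The other clients may train nonconvex losses.

The next statement shows that the dependence on $\varepsilon$ must be polynomial. Like the lower bound in [1], it uses Nesterov's tridiagonal construction [16].

**Observation 3.** *Let $k\ge1$ and $d\ge2k$. There are two instances satisfying the assumptions of Observation 2 with $R=1$ whose target models are at distance at least $\sqrt2\gamma^k$, and whose messages in the first $T$ rounds coincide with probability at least $1-T\pi^{k+1}$.*

*Proof.* Any $A_c$ with $0\preceq A_c\preceq\rho I$ comes from a full-rank design. For $c\ne1$, take $A_c=0$ and $\theta_c^*=0$, so that $\theta(t+1)=p_1(t)F_1(\theta(t))$.

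Let $A_1$ be tridiagonal with off-diagonal entries $\rho/4$ and diagonal entries $\rho/2$, except that the last is $\rho/2+\rho\gamma/4$. By Gershgorin's theorem, $0\preceq A_1\preceq\rho I$. Let $\theta_1^*$ be the unit vector proportional to $(\gamma^i)_{i=1}^d$. Since $\gamma+1/\gamma=4/\rho-2$, the vector $v_1$ is supported on the first coordinate. By induction, $\theta(t)=f_t(A_1)\theta_1^*$ with $0\le f_t\le1$ on $[0,1]$, so $\|\theta(t)\|\le1$.

The global model returns to zero whenever the target is absent. Unless the target participates $k+1$ times in a row, all messages are therefore supported on the first $k$ coordinates. Such a run has probability at most $T\pi^{k+1}$.

The second instance is obtained by reversing the signs of all features after the $k$-th. This preserves those messages and moves $\theta_1^*$ by

$$2\Big(\frac{\gamma^{2k}-\gamma^{2d}}{1-\gamma^{2d}}\Big)^{1/2}\ge\sqrt2\gamma^k.\qquad\square$$

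### 3.2 Lower bounds when the target cannot be isolated

Return to the Gaussian model and suppose $e_1\notin\operatorname{span}\mathcal P$. Then there is $\lambda\in\mathbb R^N$ with $\lambda_1=1$ and $\lambda^Tp=0$ for all $p\in\mathcal P$.

By the Marchenko–Pastur theorem [15], $\operatorname{tr}(W_1^j)/d$ converges in probability to a constant $\tau_j$. The limiting spectrum of $W_1$ is not a single point, so $\tau_1^2<\tau_2$. Define

$$\varepsilon_*^2=1-\frac{\tau_1^2}{\tau_2},\qquad\nu^2=\Big(1+\kappa^2\sum_{c\ne1}\lambda_c^2\Big)^{-1}.$$

**Observation 4.** *For every $\varepsilon<\nu\varepsilon_*$ there is $c_0>0$ such that, in each case below, every attack has error greater than $\varepsilon$ w.h.p., even if it eavesdrops on all clients.*

- *(a) The copies are exact and $T\le c_0d$.*
- *(b) The number of rounds is unlimited, $b\le c_0\log d$, and the errors are suitably chosen.*
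- *(c) $|\mathcal P|=1$, the number of rounds is unlimited, $b\le c_0d$, and each coordinate of each copy is rounded to the nearest multiple of $\Delta=2^{-b}/\sqrt d$.*

*Proof.* Condition on the weight vectors and on the attack's random seed. Let $\zeta>0$ be a small constant.

*Step 1: a subspace that nearly contains the messages.* In case (a), let $\Xi=\{\theta(t):t<T\}$ and take $c_0\le\zeta$. In the other cases, let $\Xi$ list the fixed points $\bar\theta_p$, $p\in\mathcal P$, and the points $F_w(0)$ for all words $w$ over $\mathcal P$ of length at most $k$. Choose $k$ maximal so that this list has at most $\zeta d$ entries. Then $k=\Theta(\log d)$ if $|\mathcal P|\ge2$, and $k=\Theta(d)$ otherwise.

Let $S$ be the span of $\Xi$, the sets $A_c\Xi$ and the vectors $v_c$. Its dimension is $O(\zeta d)$. In case (a), all messages lie in $S$.

In the other cases, the messages of rounds $t\le k$ lie in $S$. For $t>k$ we have $\theta(t)=F_w(0)+A_w\theta(t-k)$ for a word $w$ of length $k$. So w.h.p. all messages are within $R\rho^k$ of $S$. For small $c_0$, replacing each message by its projection on $S$ is thus an admissible choice of errors. We first prove that every attack fails on this *projected transcript*.

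*Step 2: the local model is far from $S$.* Condition on design matrices in $\mathcal G$. Define $J:\mathbb R^d\to\mathbb R^{Nd}$ by

$$J\xi=(\lambda_cW_c^{-1}W_1\xi)_c.$$

Since $\|J\|\le1/\nu$, we can write $(\theta_c^*)_c=(\theta_c')_c+J\xi$ with independent vectors

$$\xi\sim\mathcal N(0,\nu^2I/d),\qquad\theta'\sim\mathcal N\big(0,(I-\nu^2JJ^T)/d\big).$$

Then $\theta_1^*=\theta_1'+\xi$ and $v_c=W_c\theta_c'+\lambda_cW_1\xi$. Because $\lambda^Tp=0$, no $v_p$ with $p\in\mathcal P$ depends on $\xi$. Hence $\Xi$ does not depend on $\xi$.

Let $S'$ be the span of $\Xi$, the $A_c\Xi$, the $W_c\theta_c'$ and $\theta_1'$. Let $P$ project onto its orthogonal complement. Then $P$ is independent of $\xi$, and $S\subseteq S'+\mathbb RW_1\xi$. Therefore

$$\operatorname{dist}(\theta_1^*,S)^2\ge\min_{x\in\mathbb R}\|P(\xi-xW_1\xi)\|^2.$$

For $i,j\in\{0,1\}$, the form $\xi^TW_1^iPW_1^j\xi$ has conditional mean $\nu^2\operatorname{tr}(W_1^iPW_1^j)/d$ and variance $O(1/d)$. Removing $P$ changes the trace by at most $\dim S'=O(\zeta d)$. So w.h.p. the form equals $\nu^2\tau_{i+j}+O(\zeta)$, and minimizing over $x$ gives

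$$\operatorname{dist}(\theta_1^*,S)^2\ge\nu^2\varepsilon_*^2-O(\zeta).\tag{3}$$

Fix $\zeta$ so that the right side exceeds $\varepsilon^2$ and $\dim S\le d/2$.

*Step 3: the missing component has a uniform direction.* An orthogonal matrix $O$ acts on an instance $\mathcal I=(A_c,\theta_c^*)_c$ by $O\mathcal I=(OA_cO^T,O\theta_c^*)_c$. The law of $\mathcal I$ given $\mathcal G$ is invariant under this action, and $S(O\mathcal I)=OS(\mathcal I)$.

Given $\mathcal I$, draw $U$ uniformly among the orthogonal matrices that fix $S$ pointwise. Then $U\mathcal I$ has the same law as $\mathcal I$. Indeed, write $\mathcal I=O\mathcal I_0$, where $\mathcal I_0$ is a copy of the instance and $O$ is an independent Haar matrix. We may take $U=OU_0O^T$, with $U_0$ drawn for $\mathcal I_0$. Then $U\mathcal I=OU_0\mathcal I_0$, and $OU_0$ is again Haar and independent of $\mathcal I_0$.

The instances $\mathcal I$ and $U\mathcal I$ have the same projected transcript, so the attack returns the same $\hat\theta$. Given $\mathcal I$, the component of $U\theta_1^*$ in $S^\perp$ is uniform on a sphere of radius $\operatorname{dist}(\theta_1^*,S)$. Its squared cosine with any fixed direction in $S^\perp$ has mean at most $2/d$. Hence, w.h.p.,

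$$\|\hat\theta-U\theta_1^*\|\ge(1-o(1))\operatorname{dist}(\theta_1^*,S)>\varepsilon.$$

This proves (a) and (b).

*Step 4: ordinary rounding.* Let $\mathcal P=\{p\}$. Since $\theta(t)-\bar\theta_p=-A_p^t\bar\theta_p$, w.h.p. the messages of every round $t>k$ are within $R\rho^t$ of $S$.

Each message has a rotation-invariant law. For $d\ge3$, each of its coordinates therefore has a symmetric law whose density is nonincreasing on $(0,\infty)$. Such a coordinate lies within $\sigma$ of a rounding boundary with probability at most $8\sigma/\Delta$. For $\sigma\le\Delta/4$, this follows by comparing $[x-\sigma,x+\sigma]$ with $[x-\Delta/2,x-\Delta/4]$ at each positive boundary $x$. For larger $\sigma$ it is trivial.

The probability that any message rounds differently from its projection is thus at most

$$o(1)+(N+1)d\sum_{t>k}\frac{8R\rho^t}{\Delta}.$$

This tends to zero for small $c_0$, because $k=\Theta(d)$. So w.h.p. the entire rounded transcript equals a function of the projected one, which proves (c). $\square$

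### 3.3 Matching attacks

Algo. 2 is the affine fit of [1], written as a convex feasibility problem so that it tolerates errors.

---

**Algorithm 2** Reconstruction from copies $(x_t,y_t)$ of $(\theta(t),\theta_1(t))$

1. Find a symmetric $\hat A$ with $0\preceq\hat A\preceq\rho I$ and a vector $\hat v$ such that $\|\hat Ax_t+\hat v-y_t\|\le2\delta$ in every observed round.
2. Return $\hat\theta=(I-\hat A)^{-1}\hat v$.

---

Its accuracy depends on the *width* of the models sent to the target,

$$\omega=\min_{\|z\|=1}\ \max_{t,t'\text{ observed}}z^T(\theta(t)-\theta(t')).$$

**Observation 5.** *Suppose $0\preceq A_1\preceq\rho I$, the vectors $\theta_1^*$ and $\theta(t)$ have norm at most $R$, and $\omega>0$. Then Algo. 2 has error at most $4\kappa\delta(1+4R/\omega)$.*

*Proof.* The pair $(A_1,v_1)$ is feasible. Let $D(\theta)=\hat A\theta+\hat v-F_1(\theta)$. In observed rounds, $\|D(\theta(t))\|\le4\delta$. Apply the definition of $\omega$ in the direction $(\hat A-A_1)y$, for each unit vector $y$. This gives $\|\hat A-A_1\|\le8\delta/\omega$, and hence $\|D(\theta_1^*)\|\le4\delta+16R\delta/\omega$. Finally, $(I-\hat A)(\hat\theta-\theta_1^*)=D(\theta_1^*)$. $\square$

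**Observation 6.** *In the Gaussian model:*

- *(a) For every sampling rule, $\omega>0$ almost surely once the target has participated $d+1$ times.*
- *(b) If $|\mathcal P|\ge2$, then w.h.p. $\omega\ge d^{-C}$ after $d^C$ rounds.*
- *(c) If $|\mathcal P|=1$, then w.h.p. $\omega\ge e^{-Cd}$ after $d+1$ rounds.*

*Proof.* (a) Fix the weight vectors, and let $t_0<\dots<t_d$ be the participation times. The points $\theta(t_j)$ are affinely dependent exactly when a determinant vanishes. This determinant is a polynomial in $(X_c,\theta_c^*)_c$, so it suffices to find one instance where it is nonzero.

Give all clients the same diagonal $A$, with distinct entries in $(0,1)$, and the same $\theta^*$, with no zero entry. Then $\theta(t)=\theta^*-A^t\theta^*$. An affine dependence would give a nonzero polynomial $\sum_jb_jx^{t_j}$ vanishing at $1$ and at the $d$ entries of $A$. By Descartes' rule of signs, a polynomial with $d+1$ terms has at most $d$ positive roots.

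(b) Fix distinct $p,q\in\mathcal P$. On symmetric matrices with the Frobenius inner product, define

$$L(M)=[A_p,[A_p,M]]+[A_q,[A_q,M]],\qquad[A,M]=AM-MA.$$

This operator is self-adjoint, $L(I)=0$, and

$$\langle M,L(M)\rangle=\|[A_p,M]\|_F^2+\|[A_q,M]\|_F^2.$$

If $0\preceq A\preceq I$, diagonalizing $A$ shows that $\|[A,M]\|_F\le\|M\|_F$. So the spectrum of $L$ lies in $[0,2]$. By Lemma 9 in the appendix, w.h.p. $L$ is bounded below by a positive constant on trace-zero matrices. Hence there is $\ell=O(\log d)$ such that every unit vector $u$ satisfies

$$\big\|(\mathrm{Id}-L/2)^\ell(uu^T)-I/d\big\|_F\le\frac1{2d}.$$

Expanding the power gives terms $A_wuu^TA_{w'}^T$, where $w,w'$ are words over $\{p,q\}$ of length at most $2\ell$. The absolute values of their coefficients sum to at most $5^\ell$. Testing against $zz^T$ yields

$$\max_{|w|\le2\ell}(z^TA_wu)^2\ge\frac{5^{-\ell}}{2d}\qquad\text{for all unit }z,u.\tag{4}$$

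We apply (4) in the direction of $\bar\theta_q-\bar\theta_p$. The vectors $p,q$ are linearly independent. Given design matrices in $\mathcal G$, the pair $(v_p,v_q)$ is therefore Gaussian with covariance at least $I/(Cd)$. The same covariance bound holds for

$$v_q-W_qW_p^{-1}v_p=W_q(\bar\theta_q-\bar\theta_p).$$

Thus $\|\bar\theta_q-\bar\theta_p\|\ge1/d$ w.h.p.

Fix $p^\circ\in\mathcal P$ with $p_1^\circ>0$, and let $k=O(\log d)$. Consider the strings $p^kwp^\circ$ and $q^kwp^\circ$ with $|w|\le2\ell$. There are $d^{O(1)}$ of them, and each has probability at least $d^{-O(1)}$. By a union bound over disjoint time windows, w.h.p. all occur within $d^C$ rounds.

In the last round of these strings, the target receives points within $2R\rho^k$ of $F_w(\bar\theta_p)$ and $F_w(\bar\theta_q)$, respectively. The latter two differ by $A_w(\bar\theta_q-\bar\theta_p)$. Therefore

$$\omega\ge\frac1d\Big(\frac{5^{-\ell}}{2d}\Big)^{1/2}-4R\rho^k.$$

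This is at least $d^{-C}$ when $k$ is a large enough multiple of $\log d$.

(c) Let $\mathcal P=\{p\}$, $A=A_p$ and $v=v_p$. Then $\theta(t+1)-\theta(t)=A^tv$. Fix a deterministic unit vector $u$. By Lemma 10, w.h.p. $A$ is tridiagonal in an orthonormal basis $g_1=u,g_2,\dots,g_d$, with off-diagonal entries $\beta_j\in(0,1]$ whose product is at least $e^{-Cd}$.

The three-term recurrence gives

$$g_{j+1}=\frac{\chi_j(A)u}{\beta_1\cdots\beta_j},$$

where $\chi_j$ is the characteristic polynomial of the leading $j\times j$ block. Its roots lie in $[0,1]$, so the absolute values of its coefficients sum to at most $2^j$. Every $z$ has a coordinate of size at least $\|z\|/\sqrt d$ in this basis. Hence

$$\max_{t<d}|z^TA^tu|\ge e^{-Cd}\|z\|\qquad\text{for all }z.\tag{5}$$

In particular, $u$ has no zero coordinate in an eigenbasis of $A$. Given the design matrices, $v$ is Gaussian with covariance at least $I/(Cd)$. So w.h.p. all its coordinates in that eigenbasis have size at least $d^{-2}$. Then $v=Mu$ for a symmetric $M$ that commutes with $A$ and has least singular value at least $d^{-2}$. Apply (5) to $Mz$. $\square$

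*Proof of Observation 1.* In regime I, condition on data satisfying the w.h.p. bounds of Sec. 2, and apply Observation 2 and Markov's inequality. In regimes II and III, the lower bounds are Observation 4. The target participates $d+1$ times within $O(d)$ rounds w.h.p., so Observations 5 and 6(a) give $T_\varepsilon=O(d)$. Observation 5 with 6(b) or 6(c) gives the upper bounds on $b_\varepsilon$. $\square$

## 4 Examples

**Uniform sampling.** Suppose the server averages $K<N$ uniformly chosen clients. Take $\alpha=N$ when the target is selected and $\alpha=-N(K-1)/(N-K)$ otherwise. This is regime I, with $\Lambda\le N^2$, even when only one client is left out. The adversary needs to know only when the target was selected.

Here $\pi=K/N$. If $\varepsilon<\gamma^k/\sqrt2$, success on both instances of Observation 3 requires $T\ge0.8\,\pi^{-(k+1)}$. For $K\le\sqrt N$, $\kappa\ge2$, $R=1$ and $\varepsilon\le1/10$, the optimal number of rounds in the worst case over data and dimensions is therefore

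$$(1/\varepsilon)^{\Theta(\sqrt\kappa\log N)},$$

with absolute constants in the exponent.

**Sampling in groups.** So et al. [6] protect secure aggregation by selecting clients in fixed groups. If client 2 always has the same weight as the target, take $\lambda=(1,-1,0,\dots,0)$. With at least two possible selections, this is regime II. Grouping thus forces $\Omega(d)$ rounds even when individual replies are sent in the clear.

**Full participation.** With equal weights this is regime III, and we may take $\lambda_c=-1/(N-1)$ for $c\ne1$. Unlimited eavesdropping at $o(d)$ bits, or exact eavesdropping for $o(d)$ rounds, leaves an error of at least

$$\varepsilon_*\Big(1+\frac{\kappa^2}{N-1}\Big)^{-1/2}-o(1).$$

The constant is sharp as $N$ grows. The target's first reply is $W_1\theta_1^*$, and multiplying it by $\tau_1/\tau_2$ gives an estimate whose error tends to $\varepsilon_*$. For $E=1$, this error is $(r+1)^{-1/2}$. With many clients, such an adversary gains almost no accuracy after the first round.

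## 5 Conclusion

The sampling rule decides whether a fixed-accuracy reconstruction takes constantly or linearly many rounds. It also decides whether the required precision is constant, logarithmic or linear in the dimension.

Our lower bounds concern the local model under full-batch training on Gaussian data, and they are not differential privacy guarantees. The precision bound in regime II uses worst-case errors. The rounding result in regime III concerns the adversary's copies, and does not cover random noise fed back into training. It remains open whether $O(d)$ rounds and $O(\log d)$ bits suffice simultaneously in regime II, and how sampling rules with memory should be classified.

## A Random matrix estimates for Section 3.3

We work in the Gaussian model and write $\|\cdot\|_*$ for the nuclear norm. Let $h$ be the density of $A_c$ restricted to the event $2\eta\|X_c^TX_c\|<m$, so that $\int h\le1$.

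**Lemma 7.** *There are constants $r_0,C>0$ such that, if $\rho_0I\preceq A\preceq\rho I$ and $Z$ is symmetric with $\|Z\|\le r_0$, then*

$$h(A+Z)\ge e^{-Cd\|Z\|_*}h(A).$$

*Proof.* The matrix $H=X_c^TX_c/m$ has density proportional to $\det(H)^{(m-d-1)/2}e^{-m\operatorname{tr}H/2}$. On the stated event, $H=f(A_c)$ with $f(x)=(1-x^{1/E})/(2\eta)$.

Let $x_i$ be the eigenvalues of $A$. In an eigenbasis, the derivative of $A\mapsto f(A)$ multiplies entry $(i,j)$ by the divided difference [17]

$$f[x_i,x_j]=\int_0^1f'(sx_i+(1-s)x_j)\,ds.$$

Thus, up to an additive constant,

$$\log h(A)=\sum_i\Big(\frac{m-d-1}2\log f(x_i)-\frac m2f(x_i)\Big)+\sum_{i\le j}\log\big|f[x_i,x_j]\big|.$$

Take $r_0=\min(\rho_0,1-\rho)/2$. On $[\rho_0-r_0,\rho+r_0]$, both $f$ and $-f'$ are smooth and bounded away from zero. So every partial derivative of this expression is $O(d)$. By Lidskii's inequality [17], the ordered eigenvalues of $A$ and $A+Z$ differ by at most $\|Z\|_*$ in $\ell^1$ norm. $\square$

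**Lemma 8.** *Let $1\le k\le n\le d$, and let $\phi\ge0$ be integrable on $\mathbb R^{n\times k}$. Let $B$ be a measurable subset of a Frobenius ball of radius $\sigma\sqrt k$. Suppose that $\phi(Y+Z)\ge e^{-Cd\|Z\|_*}\phi(Y)$ whenever $Y\in B$ and $\|Z\|\le r_0$. Then*

$$\int_B\phi\le\Big(\frac{C'\sigma d}n\Big)^{nk}\int\phi,$$

*where $C'$ depends only on $C$ and $r_0$.*

*Proof.* Let $s=r_0n/d$ and $\mathcal K=\{Z:\|Z\|\le s\}$. For $Y\in B$ and $Z\in\mathcal K$, we have $\phi(Y)\le e^{Cr_0nk}\phi(Y+Z)$. Integrating over both variables gives

$$\operatorname{vol}(\mathcal K)\int_B\phi\le e^{Cr_0nk}\operatorname{vol}(B)\int\phi.$$

The volume formula for Euclidean balls gives $\operatorname{vol}(B)\le(\sigma\sqrt{2\pi e/n})^{nk}$, where $\pi$ here is the usual constant. A standard Gaussian $n\times k$ matrix has expected norm at most $2\sqrt n$. Its norm is therefore at most $4\sqrt n$ with probability at least $1/2$, while its density is at most $1/2$. By scaling, $\operatorname{vol}(\mathcal K)\ge(s/(4\sqrt n))^{nk}$. Combining these bounds proves the claim. $\square$

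**Lemma 9.** *For distinct probability vectors $p,q$, there is a constant $\sigma>0$ such that w.h.p. every symmetric $M$ of trace zero satisfies*

$$\|[A_p,M]\|_F^2+\|[A_q,M]\|_F^2\ge\tfrac12\sigma^4\|M\|_F^2.$$

*Proof.* Fix an orthogonal projection $P$ of rank $1\le k\le d/2$. In a basis adapted to $P$, let $Y_c(P)$ be the $(d-k)\times k$ off-diagonal block of $A_c$. Define $Y_p(P)$ and $Y_q(P)$ likewise.

Changing $Y_c$ by $Z$ changes $A_c$ by a matrix of operator norm $\|Z\|$ and nuclear norm $2\|Z\|_*$. Apply Lemmas 7 and 8 with the diagonal blocks fixed, and then integrate over those blocks. The probability that client $c$ satisfies its conditions in $\mathcal G$ and that $Y_c$ lies in a given ball of radius $O(\sigma\sqrt k)$ is at most $(C\sigma)^{k(d-k)}$.

Choose clients $i,j$ with $p_iq_j\ne p_jq_i$, and condition on the other clients. If $\|Y_p\|_F$ and $\|Y_q\|_F$ are at most $2\sigma\sqrt k$, then $Y_i$ and $Y_j$ lie in prescribed balls of radius $O(\sigma\sqrt k)$. By independence, this happens together with $\mathcal G$ with probability at most $(C\sigma)^{2k(d-k)}$.

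By [18], the projections of rank $k$ have a $\sigma$-net in operator norm of size at most $(C/\sigma)^{k(d-k)}$. For a small constant $\sigma$,

$$\sum_{1\le k\le d/2}(C/\sigma)^{k(d-k)}(C\sigma)^{2k(d-k)}\longrightarrow0.$$

So w.h.p., at every point of every net, $Y_p$ or $Y_q$ has Frobenius norm greater than $2\sigma\sqrt k$.

We have $\|Y_p(P)\|_F=\|[A_p,P]\|_F/\sqrt2$. If $P'$ has rank $k$ and $\|P-P'\|\le\sigma$, then $\|P-P'\|_F\le\sigma\sqrt{2k}$. Passing to a net point therefore changes each block norm by at most $\sigma\sqrt k$. Hence, w.h.p.,

$$\|Y_p(P)\|_F^2+\|Y_q(P)\|_F^2\ge\sigma^2\operatorname{rank}P\qquad\text{whenever }\operatorname{rank}P\le d/2.\tag{6}$$

Now work in an eigenbasis of $M$, with eigenvalues $x_i$, and put $G_{ij}=(A_p)_{ij}^2+(A_q)_{ij}^2$. These symmetric weights have row sums at most 2. By (6), every set of $k\le d/2$ indices has weight at least $\sigma^2k$ to its complement.

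Cheeger's inequality [19] states that nonnegative symmetric weights with row sums at most $D$ and edge expansion at least $\iota$ satisfy

$$\sum_{i<j}G_{ij}(x_i-x_j)^2\ge\frac{\iota^2}{2D}\sum_ix_i^2\qquad\text{whenever }\sum_ix_i=0.$$

Take $D=2$ and $\iota=\sigma^2$. The left side of the lemma equals $2\sum_{i<j}G_{ij}(x_i-x_j)^2$, which finishes the proof. $\square$

**Lemma 10.** *Let $p$ be a probability vector with $p_1>0$, and let $u$ be a deterministic unit vector. W.h.p., $A_p$ is tridiagonal in an orthonormal basis starting with $u$, with positive off-diagonal entries satisfying $\prod_{j<d}\beta_j\ge e^{-Cd}$.*

*Proof.* Condition on the clients other than 1. Then $A_p$ is $p_1A_1$ plus a fixed matrix. Its restricted density satisfies the inequality of Lemma 7, with other constants, wherever $\rho_0I\preceq A_1\preceq\rho I$.

Apply Householder tridiagonalization starting from $u$, as in [20]. At stage $j$, the trailing block is

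$$\begin{pmatrix}s_j&y_j^T\\y_j&M_j\end{pmatrix},\qquad y_j\in\mathbb R^n,\quad n=d-j,\quad\beta_j=\|y_j\|.$$

The next stage conjugates $M_j$ by an orthogonal matrix that depends only on $y_j$, and this preserves Lebesgue measure. Hence $A_p\mapsto(s_1,y_1,\dots,s_j,y_j,M_j)$ is a measure-preserving change of coordinates.

With the other coordinates fixed, changing $y_j$ by $z$ changes $A_p$ by a matrix of operator norm $\|z\|$ and nuclear norm $2\|z\|$. Apply Lemma 8 with $k=1$, and integrate over the other coordinates. This gives

$$\Pr[\mathcal G,\ \beta_j\le\sigma]\le(C\sigma d/n)^n.$$

For $\sigma=nd^{-2/n}/(Cd)$, the right side is $d^{-2}$. A union bound over $j$ shows that w.h.p.

$$\prod_{j<d}\beta_j\ge\frac{(d-1)!}{(Cd)^{d-1}}\,d^{-2(1+\log d)}\ge e^{-C'd}.\qquad\square$$
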